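\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}

\title{Error Bounds for Higher-Order Interaction Reconstruction\\ via Residual Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The higher-order interactions of a network can be estimated by fitting a surrogate trajectory to noisy data and then minimizing a physics residual along it. Mao et al.\ recently proved that integrating the residual over a moving window gives an error bound that stays finite however fast the surrogate error oscillates. Their proof solves the normal equations and controls the spectrum of a perturbed Gram matrix. In this article, we give a shorter proof, based on the classical minimum-distance argument, that needs neither step. We evaluate one identity at the true parameter and at the estimate, and apply the triangle inequality. Under the same assumptions, this proves the full theorem as well as its differential counterpart. It also admits a larger noise level and replaces the factor $h/\mu_0(h)$ by $1/\sqrt{\mu_0(h)}$, where $h$ is the window length and $\mu_0(h)$ is the excitation constant. An explicit example shows that the square root is sharp.
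\end{abstract}

\section{Introduction}\label{sec:intro}
Many ecological, social, and neuronal systems are driven by interactions among three or more units \cite{battiston}. These interactions usually have to be inferred from time series \cite{malizia,mao}. When the coupling functions are known, the dynamics is linear in the unknown interaction weights, and the inference is a regression problem. However, the response and the regressors are both computed from an inexact trajectory, and an error analysis must account for both perturbations.

Estimators of this kind have a long history. Two-step methods match the vector field to the derivative of a smoothed trajectory \cite{varah,brunel}, whereas integral methods match the integrated vector field to state increments \cite{himmelblau,dattner,schaeffer}. For integral methods, Dattner and Klaassen \cite{dattner} obtain statistical rates from a closed formula for the estimator. Reyes-Velazquez et al.\ \cite{reyes} compare the two approaches by means of a perturbation bound for pseudoinverses.

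Recently, Mao et al.\ \cite{mao} introduced the integral physics-informed neural network (IntegralPINN) for higher-order interaction reconstruction. Their main theoretical result \cite[Theorem~2]{mao} bounds the error of the moving-window least-squares estimator by
\[
\mathcal O\left(\frac{h}{\mu_0(h)}\left(\min\left\{1,\frac h\tau\right\}+h\right)\sigma\right),
\]
where $\sigma$ is the noise level and $\tau$ is the time scale of the surrogate error. Their proof, the only one we know of, starts from the normal equations. These involve the Gram matrix of the surrogate, while excitation is assumed only for the true trajectory. The proof therefore bounds the difference of the two Gram matrices, transfers the excitation by Weyl's inequality, inverts the perturbed matrix, and estimates the right-hand side of the normal equations.

Here, we remove all of these steps. The bound follows from a single property of the estimate: its residual is no larger than that of the true parameter. Excitation is used only along the true trajectory, and no matrix is inverted. The underlying idea is classical. Comparing a minimizer with the truth through the triangle inequality is the minimum-distance argument \cite{wolfowitz,donoho}. The closest precedent is the consistency proof of Brunel \cite[Proposition~2.1]{brunel}, whose inequality (2.5) rests on the unwindowed form of our identity \eqref{eq:identity}. Brunel assumes a Lipschitz constant that is uniform over the parameter set. In the present problem, that constant grows linearly with an unconstrained parameter, and we absorb this growth using the excitation condition. The square root in our bound likewise agrees with the known sensitivity of zero-residual least-squares problems \cite{wedin}. Our contribution is the resulting short proof and sharpening of the theorem of \cite{mao}. None of the cited results is used in the proofs.

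Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:comparison} proves the comparison lemma. Section~\ref{sec:theory} derives the two error bounds and examines sharpness. Section~\ref{sec:conclusion} closes with open directions.

\section{Problem Formulation}\label{sec:problem}
We work in the setting of \cite[Section~4]{mao}. The state $\bx(t)\in\mathbb R^n$ of a network with $n$ nodes satisfies
\[
\dot\bx=F(\bx)\bb^\star,\qquad t\in[0,T],
\]
where the dictionary $F(\bx)\in\mathbb R^{n\times p}$ collects the local and coupling terms, and $\bb^\star\in\mathbb R^p$ collects their weights. An absolutely continuous surrogate $\hat\bx$, such as a neural network fitted to noisy samples, is given, and $\bd=\hat\bx-\bx$ is its error. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|$ for the $L_2$ norm of a function over its domain.

\begin{assumption}\label{ass:regular}
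The dictionary $F$ is known. Both $\bx$ and $\hat\bx$ take values in a fixed ball on which $|F(\bz)|\le C_F$ and $|F(\bz)-F(\bz')|\le L_F|\bz-\bz'|$.
\end{assumption}

\begin{assumption}\label{ass:bound}
For constants $C_0,C_1>0$, a noise level $\sigma>0$, and a time scale $\tau>0$,
\[
\|\bd\|\le C_0\sigma,\qquad \|\dot\bd\|\le C_1\frac{\sigma}{\tau}.
\]
\end{assumption}

Both conditions are taken from \cite{mao}, where $C_F$ and $L_F$ arise from the continuous differentiability of $F$. The goal is to recover $\bb^\star$ from $\hat\bx$ with an error bound whose dependence on $\sigma$, $\tau$, and the window length is explicit.

\section{Residual Comparison}\label{sec:comparison}
The differential and integral physics residuals both have the form
\[
\bR(\bb)=\cP\big(\dot{\hat\bx}-F(\hat\bx)\bb\big),
\]
where $\cP$ is a linear map between $L_2$ spaces. It is the identity in the first case and a moving-window integral in the second.

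\begin{lemma}\label{lem:comparison}
Let Assumptions~\ref{ass:regular} and~\ref{ass:bound} hold, and let $\kappa,m>0$ satisfy
\[
\|\cP\bg\|\le\kappa\|\bg\|,\qquad \|\cP F(\bx)\bv\|\ge m|\bv|
\]
for all $\bg\in L_2([0,T];\mathbb R^n)$ and $\bv\in\mathbb R^p$. If $\beta:=\kappa L_FC_0\sigma\le m/2$, then every $\hat\bb$ with $\|\bR(\hat\bb)\|\le\|\bR(\bb^\star)\|$ satisfies
\[
|\hat\bb-\bb^\star|\le\frac4m\big(\|\cP\dot\bd\|+\beta|\bb^\star|\big).
\]
\end{lemma}
\textbf{Proof.}
Substituting $\dot{\hat\bx}=F(\bx)\bb^\star+\dot\bd$ gives, for every $\bb$,
\begin{equation}\label{eq:identity}
\bR(\bb)+\cP F(\bx)(\bb-\bb^\star)=\cP\dot\bd-\cP\big(F(\hat\bx)-F(\bx)\big)\bb.
\end{equation}
The right-hand side has norm at most $\|\cP\dot\bd\|+\kappa L_F\|\bd\|\,|\bb|\le\|\cP\dot\bd\|+\beta|\bb|$. Taking $\bb=\bb^\star$ yields
\[
\|\bR(\hat\bb)\|\le\|\bR(\bb^\star)\|\le\|\cP\dot\bd\|+\beta|\bb^\star|.
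\]
Taking $\bb=\hat\bb$ then yields
\[
m|\hat\bb-\bb^\star|
\le\|\bR(\hat\bb)\|+\|\cP\dot\bd\|+\beta|\hat\bb|
\le2\big(\|\cP\dot\bd\|+\beta|\bb^\star|\big)+\beta|\hat\bb-\bb^\star|.
\]
Since $\beta\le m/2$, moving the last term to the left proves the claim.\hfill$\blacksquare$

\medskip
The lemma applies to every minimizer of $\|\bR(\bb)\|^2$ over $\mathbb R^p$. It also shows that the minimizer is unique: the solutions of a linear least-squares problem form a nonempty affine subspace, and a bounded one is a single point.

\section{Robustness Analysis}\label{sec:theory}
It remains to identify $\kappa$ and $m$, and to bound $\|\cP\dot\bd\|$, for each formulation. The two cases are independent of each other.

\subsection{Differential Formulation}
The derivative-based estimator is
\[
\hat\bb_{\mathrm{diff}}=\arg\min_{\bb\in\mathbb R^p}\int_0^T\big|\dot{\hat\bx}(t)-F(\hat\bx(t))\bb\big|^2dt.
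\]

\begin{assumption}\label{ass:excitation}
For some $\lambda_0>0$,
\[
\lambda_{\min}\left(\int_0^TF(\bx(t))^\top F(\bx(t))\,dt\right)\ge\lambda_0.
\]
\end{assumption}

\begin{theorem}\label{thm:derivative}
Under Assumptions~\ref{ass:regular}, \ref{ass:bound}, and~\ref{ass:excitation}, if $2L_FC_0\sigma\le\sqrt{\lambda_0}$, then
\[
|\hat\bb_{\mathrm{diff}}-\bb^\star|\le\frac{4}{\sqrt{\lambda_0}}\left(L_FC_0|\bb^\star|\,\sigma+C_1\frac\sigma\tau\right).
\]
\end{theorem}
\textbf{Proof.}
Assumption~\ref{ass:excitation} says that $\|F(\bx)\bv\|^2\ge\lambda_0|\bv|^2$ for all $\bv$. Apply Lemma~\ref{lem:comparison} with $\cP$ the identity, $\kappa=1$, and $m=\sqrt{\lambda_0}$.\hfill$\blacksquare$

\medskip
This is the $\mathcal O(\sigma)+\mathcal O(\sigma/\tau)$ bound of \cite[Theorem~1]{mao}.

\subsection{Integral Formulation}
We now turn to the main theorem. For $h\in(0,T)$, let $(\cI_h\bg)(t)=\int_t^{t+h}\bg(s)\,ds$ on $[0,T-h]$, and write $\cI_{F,x}=\cI_hF(\bx)$. The integral estimator is
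\[
\hat\bb_{\mathrm{int}}=\arg\min_{\bb\in\mathbb R^p}\int_0^{T-h}\left|\hat\bx(t+h)-\hat\bx(t)-\int_t^{t+h}F(\hat\bx(s))\bb\,ds\right|^2dt.
\]
Its objective is $\|\bR(\bb)\|^2$ with $\cP=\cI_h$.

\begin{assumption}\label{ass:int_excitation}
For some $\mu_0(h)>0$,
\[
\lambda_{\min}\left(\int_0^{T-h}\cI_{F,x}(t)^\top\cI_{F,x}(t)\,dt\right)\ge\mu_0(h).
\]
\end{assumption}

\begin{theorem}\label{thm:integral}
Under Assumptions~\ref{ass:regular}, \ref{ass:bound}, and~\ref{ass:int_excitation}, if $2hL_FC_0\sigma\le\sqrt{\mu_0(h)}$, then
\begin{align}
|\hat\bb_{\mathrm{int}}-\bb^\star|
&\le\frac{C}{\sqrt{\mu_0(h)}}\left(\min\left\{1,\frac h\tau\right\}+h\right)\sigma\label{eq:sharp}\\
&\le CC_F\sqrt T\,\frac{h}{\mu_0(h)}\left(\min\left\{1,\frac h\tau\right\}+h\right)\sigma,\label{eq:original}
\end{align}
where $C=4\max\{2C_0,\,C_1,\,L_FC_0|\bb^\star|\}$.
\end{theorem}
\textbf{Proof.}
Since $\cI_h\bg=\int_0^h\bg(\cdot+s)\,ds$, the triangle inequality for integrals gives $\|\cI_h\bg\|\le h\|\bg\|$. Together with $\cI_h\dot\bd=\bd(\cdot+h)-\bd$, this implies
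\[
\|\cI_h\dot\bd\|\le\min\big\{2\|\bd\|,\,h\|\dot\bd\|\big\}\le\min\{2C_0,\,C_1h/\tau\}\,\sigma.
\]
Assumption~\ref{ass:int_excitation} says that $\|\cI_hF(\bx)\bv\|^2\ge\mu_0(h)|\bv|^2$ for all $\bv$. Lemma~\ref{lem:comparison} with $\kappa=h$ and $m=\sqrt{\mu_0(h)}$ therefore gives \eqref{eq:sharp}. For any unit vector $\bv$,
\begin{equation}\label{eq:mu}
\sqrt{\mu_0(h)}\le\|\cI_hF(\bx)\bv\|\le hC_F\sqrt{T-h},
\end{equation}
so $1/\sqrt{\mu_0(h)}\le C_F\sqrt T\,h/\mu_0(h)$, which gives \eqref{eq:original}.\hfill$\blacksquare$

\medskip
The constant $CC_F\sqrt T$ does not depend on $\sigma$, $h$, or $\tau$, and the noise threshold does not depend on $\tau$. Hence \eqref{eq:original} is \cite[Theorem~2]{mao} in full. The range of admissible noise is also larger than in the original proof. With $\beta=hL_FC_0\sigma$, that proof requires $\beta\big(2hC_F\sqrt{T-h}+\beta\big)\le\mu_0(h)/2$. By \eqref{eq:mu}, this forces $\beta\le\sqrt{\mu_0(h)}/4$, whereas we allow $\beta\le\sqrt{\mu_0(h)}/2$.

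Because the proof uses no stationarity condition, the same bounds hold for a minimizer over any feasible set that contains $\bb^\star$, convex or not. One may thus fix known coefficients, restrict the weights to $\{0,1\}$, or limit the number of interactions, provided that the true network meets these constraints.

\subsection{Frequency-Domain Interpretation}\label{sec:freq}
The window $\cI_h$ multiplies the amplitude of a sinusoid of frequency $\omega$ by $2|\sin(\omega h/2)|/|\omega|$. Excitation can therefore become weak when $h$ is close to the period of a regressor. We use this effect to show that the power of $\mu_0(h)$ in \eqref{eq:sharp} cannot be improved.

Take $n=p=2$, $T=4\pi$, $\tau=1$, $0<\sigma\le1$, and
\[
F(\bz)=\begin{bmatrix}1&0\\0&\cos z_1\end{bmatrix},\quad
\bb^\star=\begin{bmatrix}1\\0\end{bmatrix},\quad
\bx(t)=\begin{bmatrix}t\\0\end{bmatrix},\quad
\hat\bx(t)=\begin{bmatrix}t\\ \sigma t\cos t\end{bmatrix}.
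\]
Assumptions~\ref{ass:regular} and~\ref{ass:bound} hold with absolute constants, and $F(\hat\bx)=F(\bx)$. For $0<h<2\pi$, define on $[0,T-h]$
\[
u_h(t)=\cos(t+h/2),\qquad d_h(t)=(t+h)\cos(t+h)-t\cos t.
\]
Then $\cI_{F,x}=\operatorname{diag}\big(h,\,2\sin(h/2)u_h\big)$. The second entry is at most $h$ in absolute value, so the smallest eigenvalue in Assumption~\ref{ass:int_excitation} is exactly $\mu_0(h)=4\sin^2(h/2)\|u_h\|^2>0$. The least-squares problem decouples and recovers the first weight exactly. Solving for the second weight gives
\[
|\hat\bb_{\mathrm{int}}-\bb^\star|=\frac{\sigma}{\sqrt{\mu_0(h)}}\cdot\frac{1}{\|u_h\|}\left|\int_0^{T-h}d_h(t)u_h(t)\,dt\right|.
\]
As $h\uparrow2\pi$, the interval tends to $[0,2\pi]$, while $u_h\to-\cos t$ and $d_h\to2\pi\cos t$ uniformly. Consequently,
\[
\mu_0(h)\to0,\qquad \frac{\sqrt{\mu_0(h)}}{\sigma}\,|\hat\bb_{\mathrm{int}}-\bb^\star|\to\frac{2\pi^2}{\sqrt\pi}=2\pi^{3/2}.
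\]
This ratio does not depend on $\sigma$, so $\sigma$ may be taken below the threshold of Theorem~\ref{thm:integral} for each $h$. Thus \eqref{eq:sharp} is attained up to a constant in this limit, whereas \eqref{eq:original} exceeds the error by an unbounded factor.

\section{Conclusion}\label{sec:conclusion}
In this article, we derived both robustness theorems of \cite{mao} from one residual identity and the triangle inequality. The argument needs no normal equations and no eigenvalue perturbation. It gives the sharp power of the excitation constant, and it applies unchanged under constraints that the true parameter satisfies.

As in \cite{mao}, the results concern a fixed surrogate and exact integration. They do not cover joint training of the surrogate and the weights, the sparsity penalty, or a clipped parameterization that excludes $\bb^\star$. An analysis of the complete IntegralPINN algorithm would have to treat these features and derive Assumption~\ref{ass:bound} from the training procedure.

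\end{document}
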